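# Never-worse quadrature for atomless posteriors: the losses that allow it and its price in absolute error

Claude

*Autonomous unpublished manuscript*

## Abstract

Designed quadratures replace Monte-Carlo averages when each evaluation of an integrand is expensive. The quadrature field of Siahkoohi (2026) does so with a guarantee: given the exact kernel mean, its worst-case error over a kernel's unit ball never exceeds that of Monte Carlo. We determine when such a guarantee can hold for each integrand separately. We treat any posterior without atoms and any random $M$-node rule whose nodes and signed unit-sum weights are chosen independently of the integrand.

In mean absolute error, in median error, and in every $L^p$ error with $p$ not an even integer, the only never-worse rule is Monte Carlo itself. Among continuous symmetric losses that are nondecreasing in the size of the error and grow at most exponentially, a never-worse rule with lower mean squared discrepancy exists exactly for mixtures of the square and hyperbolic cosines. We also find the order of the price in mean absolute error. Lowering the mean squared discrepancy by a fixed factor costs a relative excess of order $M^{-1/2}$ on some integrand, and stratified sampling attains this order.

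## 1 Introduction

The solution of a Bayesian inverse problem is reported through posterior expectations. When the integrand involves a simulation, only a few evaluations are affordable, and it pays to choose their locations and weights with care. The same nodes often serve several quantities of interest, some specified only later. A practitioner who abandons independent sampling therefore wants to know that none of these quantities will suffer.

Siahkoohi (2026) gives an assurance of this kind for the *quadrature field*, a network that moves and reweights $M$ posterior samples. With the exact kernel mean, its maximum mean discrepancy is at most that of the samples. That theorem compares two suprema over the kernel's unit ball, which may be attained at different integrands. The same paper observes that its signed weights can lose accuracy on an indicator, which lies outside the ball. This leaves open whether other weights or nodes could give a guarantee for each integrand, at least inside the ball.

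Stratified sampling suggests that they could, since it never increases a variance. We show that this fact depends on the choice of loss. For a posterior without atoms, we classify the continuous, symmetric, monotone losses of at most exponential growth under which a linear rule, chosen independently of the integrand, can differ from Monte Carlo and be never worse (Theorem 1). Absolute error is not among them, and the comparison of medians fails as well. Under either criterion, every rule other than Monte Carlo loses on some integrand in the unit ball of the squared-exponential kernel.

We then measure how much it loses in mean absolute error. A fixed-factor gain in mean squared discrepancy forces a relative excess of order $M^{-1/2}$, and this order is attained. For Matérn kernels of smoothness below one and the uniform distribution on a cube, we determine the best discrepancy, up to constants, at every excess between $M^{-1/2}$ and a small constant (Theorem 3).

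## 2 Related work

Comparisons with Monte Carlo that hold for all integrands are usually stated for the variance. Proportional stratification never increases it. Latin hypercube sampling and scrambled nets increase it by at most a bounded factor (Owen, 1997), and the construction of Bansal and Jiang (2024) by at most a polylogarithmic one. Kernel thinning controls the discrepancy (Dwivedi and Mackey, 2024; Carrell et al., 2025). Our lower bounds apply to the output of each of these methods.

The closest work is that of Goldstein et al. (2011), who ask when stratification helps under every convex loss. They prove that it does for certain classes of integrands, including monotone ones, and show by example that it can increase the mean absolute error. We show that this failure is shared by every rule other than Monte Carlo, identify the losses that escape it, and find its size.

Finite populations behave differently. Sampling without replacement is never worse than sampling with replacement under any convex loss (Hoeffding, 1963), and convex order has recently been studied in vector balancing (Ercan, 2026). For treatment assignment under squared error, a trace identity forces a trade-off between balance and robustness (Harshaw et al., 2024). In our setting squared error imposes no such trade-off.

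Averaging over integrands that are independent on small cells is a standard route to lower bounds (Bakhvalov, 1959; see also Mathé, 1995). Our main step lets the distribution of the cell values depend on location while its average stays fixed. Monte Carlo cannot detect this change, whereas every other equal-weight rule can. The remaining borrowed tools are credited in the appendix.

## 3 Random quadrature

### 3.1 Rules and the floor

Throughout, the reference posterior $\rho$ is a Borel probability measure on $\mathbb R^d$ **without atoms**, and $M\ge2$. A *rule* is a random measure
$$Q=\sum_{j=1}^M w_j\delta_{z_j},\qquad w_j\in\mathbb R,\qquad \sum_jw_j=1 .$$
The joint law of its nodes and weights is arbitrary. It may depend on $\rho$ in any way, but not on the integrand. We merge coincident nodes and pad with nodes of weight zero, so the $M$ nodes are always distinct.

We write $\rho f=\int f\,d\rho$ and $e_Q(f)=Qf-\rho f$. The rule $Q_0$ gives equal weights to $M$ independent samples of $\rho$, and its error is $e_0$. A rule *is Monte Carlo* if, as a random measure, it has the law of $Q_0$.

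Unless stated otherwise, $k$ is the squared-exponential kernel with any bandwidth and $\mathcal H$ is its reproducing kernel Hilbert space. The discrepancy $\mathrm{MMD}(Q,\rho)$ is the supremum of $|e_Q(f)|$ over the unit ball of $\mathcal H$. With $c_\rho=\iint k\,d\rho\,d\rho<1$,
$$\mathbb E\,\mathrm{MMD}^2(Q_0,\rho)=\frac{1-c_\rho}{M}.\tag{1}$$
Following Siahkoohi (2026), we call (1) the *floor*. A rule is *below the floor* if its mean squared discrepancy is strictly smaller.

### 3.2 Comparison on each integrand

A *loss* is a continuous, even, nonconstant function $\ell:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$ and satisfies $\ell(x)\le Ce^{L|x|}$ for some $C,L>0$. A rule is *never worse under $\ell$* if
$$\mathbb E\,\ell(e_Q(f))\le\mathbb E\,\ell(e_0(f))\qquad\text{for all }f\in\mathcal H .$$
It is *never worse at level* $\alpha\in(0,1)$ if the same comparison holds for the $\alpha$-quantiles $\inf\{t:\Pr(|e|\le t)\ge\alpha\}$. For quantiles and for $\ell(x)=|x|^p$, scaling reduces the condition to the unit ball.

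The *slack* $\eta(Q)$ is the smallest $\eta\ge0$ such that
$$\mathbb E|e_Q(f)|\le(1+\eta)\,\mathbb E|e_0(f)|\qquad\text{for all } f \text{ in the unit ball},$$
and is infinite if there is none. By Lemma A.1, testing on all bounded Borel functions gives the same number, so the slack does not depend on the kernel used here.

## 4 Never-worse rules

For even $r\ge2$, let $\mathcal C_r$ be the class of smooth losses satisfying
$$\ell^{(r)}(x)=\int\cosh(tx)\,\zeta(dt)$$
for some finite, compactly supported measure $\zeta\ge0$, possibly zero. In particular, $\mathcal C_2$ consists of the losses
$$\ell(x)=\ell(0)+\int\frac{\cosh(tx)-1}{t^2}\,\zeta(dt),$$
where the integrand is $x^2/2$ at $t=0$. All proofs are in Appendix A.

**Theorem 1 (Classification of the losses).** *Let $\rho$ be atomless, $M\ge2$, and $\ell$ a loss.*

1. *A rule that is never worse under $\ell$ has all weights equal to $1/M$ almost surely.*
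2. *Some rule other than Monte Carlo is never worse under $\ell$ if and only if $\ell\in\mathcal C_r$ for an even $r$ with $2\le r\le M$.*
3. *Some rule below the floor is never worse under $\ell$ if and only if $\ell\in\mathcal C_2$.*
4. *For each $\alpha\in(0,1)$, the only rule that is never worse at level $\alpha$ is Monte Carlo.*

A member of $\mathcal C_r$ with polynomial growth has $\zeta$ concentrated at zero, so it is a polynomial of degree at most $r$. Part 2 therefore leaves only Monte Carlo for the Huber loss, the truncated square and $\log\cosh$. For powers it gives the following.

**Corollary 1 (Power losses).** *Let $p>0$. Unless $p$ is an even integer at most $M$, every rule other than Monte Carlo satisfies $\mathbb E|e_Q(f)|^p>\mathbb E|e_0(f)|^p$ for some $f$ in the unit ball. For even $p\le M$, some rule is never worse and is sometimes strictly better. Such a rule can be below the floor only when $p=2$.*

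With the exact kernel mean and $M\ge3$, the quadrature field is below the floor (Siahkoohi, 2026, Proposition 1 and Theorem 1). On an atomless reference it therefore loses to Monte Carlo inside the ball, in median and in every $L^p$ error with $p\ne2$, however it is trained. By part 1 it also loses at $p=2$ unless its weights are almost surely equal.

A simple case illustrates the mechanism. Suppose the integrand behaves like independent standard Gaussian noise on a set $A$ and vanishes elsewhere. An equal-weight rule with $N$ nodes in $A$ has conditional error variance $N/M^2$. Its mean squared error depends only on $\mathbb EN$, while its mean absolute error is proportional to $\mathbb E\sqrt N$. Fixing $N$ at its mean makes the rule exact on the indicator of $A$ and worse on the noise.

## 5 The price in absolute error

### 5.1 Unequal weights

**Proposition 1 (Slack of reweighting).** *For atomless $\rho$, every rule satisfies*
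$$\eta(Q)\ge\frac12\,\mathbb E\sum_{j=1}^M\Big|w_j-\frac1M\Big| .$$

The right side can be estimated from the returned weights without evaluating an integrand. It is at least the expected total magnitude of the negative weights.

### 5.2 Lower variance

Equal weights do not avoid the price. To measure it we use a partition of unity.

For the upper bound, write $\rho=\sum_i(m_i/M)\rho_i$ with probability measures $\rho_i$ and positive integers $m_i$. The corresponding *stratified rule* draws $m_i$ nodes from each $\rho_i$, all independently, and weights them equally.

**Theorem 2 (Slack of variance reduction).** *Let $\rho$ be atomless.*

1. *Let $u_1,\dots,u_n\ge0$ be Borel functions that sum to one, with $\rho u_i=1/n$. Put*
$$v_Q=M\sum_i\mathbb E\,e_Q(u_i)^2,\qquad v_0=\sum_i\operatorname{Var}_\rho u_i\le1 .$$
*There is an absolute constant $C_0$ such that, if $v_Q\le v_0-\gamma$ for some $\gamma>0$ and $M\ge C_0\gamma^{-5}n$, then*
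$$\eta(Q)\ge10^{-3}\,\gamma^{3/2}\sqrt{n/M}.$$
2. *A stratified rule with all $m_i\ge m\ge1$ satisfies, for every convex $\Psi:\mathbb R\to\mathbb R$ and bounded Borel $f$,*
$$\mathbb E\,\Psi\Big(\big(1-\tfrac1{2\sqrt m}\big)e_Q(f)\Big)\le\mathbb E\,\Psi(e_0(f)).$$
*In particular, $\eta(Q)\le m^{-1/2}$.*

The two parts have the same order. For $n\ge2$ disjoint strata of equal mass, the indicators give $v_Q=0$ and $v_0\ge1/2$. The slack of stratification is thus of order $\sqrt{n/M}$ once $M/n$ exceeds an absolute constant.

The Gaussian example of Section 4 gives only the order $n/M$. The square root comes from sparse Poisson noise, whose mean absolute deviation is much more concave between consecutive integers than its square-root trend.

### 5.3 Discrepancy against the slack

**Theorem 3 (The trade-off).**

1. *Let $k$ be squared-exponential, $\rho$ atomless and $\kappa\in(0,1)$. There are $c,C>0$ such that, for all sufficiently large $M$,*
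$$\frac c{\sqrt M}\le\inf\Big\{\eta(Q):\ \mathbb E\,\mathrm{MMD}^2(Q,\rho)\le\kappa\,\frac{1-c_\rho}M\Big\}\le\frac C{\sqrt M}.$$
*The constant $c$ depends only on $(1-\kappa)(1-c_\rho)$.*
2. *Let $\rho$ be uniform on $[0,1]^d$ and $k$ a Matérn kernel on $\mathbb R^d$ with unit diagonal and smoothness $\nu\in(0,1)$. There are $c,C,\eta_0>0$, depending only on $k$ and $d$, such that for $M^{-1/2}\le\eta\le\eta_0$,*
$$\frac cM\,(M\eta^2)^{-2\nu/d}\le\inf_{\eta(Q)\le\eta}\mathbb E\,\mathrm{MMD}^2(Q,\rho)\le\frac CM\,(M\eta^2)^{-2\nu/d}.$$
*The lower bound holds for every $\nu>0$.*

In the setting of part 2, the best rule with slack $\eta$ performs like stratification into $M\eta^2$ cells. A sequence of rules that attains the classical rate $M^{-1-2\nu/d}$ must therefore, for large $M$, be worse than Monte Carlo by a fixed factor on some integrand.

## 6 Discussion

The worst-case guarantee of Siahkoohi (2026) remains valid, and our results describe what cannot be added to it. The integrands in our proofs depend on the rule and oscillate rapidly. After normalization to the unit ball their values may be very small, so the conclusions concern error relative to Monte Carlo on the same integrand.

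The assumption that $\rho$ has no atoms cannot be dropped, by Hoeffding's comparison for a finite dataset. It holds for every posterior with a density, including normalizing flows. We do not treat methods that adapt to observed integrand values or combine them nonlinearly. For Matérn smoothness $\nu\ge1$ we prove only the lower half of the trade-off. For the squared-exponential kernel we determine the slack only at a fixed gain $\kappa$.

## 7 Conclusion

For atomless posteriors and the losses of Section 3.2, a rule can be below the floor and never worse on each integrand exactly when the loss is a mixture of the square and hyperbolic cosines. In mean absolute error and in median, the never-worse requirement alone characterizes Monte Carlo. In mean absolute error, a fixed-factor gain is compatible with a slack of order $M^{-1/2}$ and with no smaller order.

## A Proofs

We use two standard facts about the squared-exponential and Matérn kernels. First, $\mathcal H$ is a uniformly dense subspace of $C_0(\mathbb R^d)$ (Sriperumbudur et al., 2011). Second, by Bochner's theorem there is a random frequency $\omega$ such that
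$$\mathrm{MMD}^2(Q,\rho)=\mathbb E_\omega\big[e_Q(\cos\langle\omega,\cdot\rangle)^2+e_Q(\sin\langle\omega,\cdot\rangle)^2\big].\tag{2}$$

### A.1 Noisy integrands

A *noisy integrand* is a Borel function $F:\mathbb R^d\times(0,1)\to\mathbb R$ with $\sup_x\int_0^1e^{t|F(x,u)|}du<\infty$ for every $t>0$. Set
$$\bar F=\iint F(x,u)\,du\,\rho(dx),\qquad e_Q(F)=\sum_jw_jF(z_j,U_j)-\bar F,$$
where the $U_j$ are independent uniform variables, independent of $Q$. We specify $F$ by the law of its value at each $x$, taking $F(x,\cdot)$ to be the quantile function of that law.

**Lemma A.1 (Transfer to noise).** *Let $F$ be a noisy integrand.*

*(a) If $\ell$ is a loss, $\Gamma<\infty$, and $\mathbb E\ell(e_Q(f))\le\Gamma\,\mathbb E\ell(e_0(f))$ for all $f\in\mathcal H$, then the same inequality holds for $F$.*

*(b) If $Q$ is never worse at level $\alpha$, then for every $t>0$,*
$$\Pr(|e_0(F)|<t)>\alpha\quad\Longrightarrow\quad\Pr(|e_Q(F)|\le t)\ge\alpha .\tag{3}$$

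*Proof.* Both conclusions hold for $f\in\mathcal H$, the second by the definition of a quantile.

*Bounded Borel functions.* Let $f$ be bounded and Borel, and let $\bar\rho$ be the sum of $\rho$ and the laws of the nodes of $Q$. Since $C_c$ is dense in $L^1(\bar\rho)$ and $\mathcal H$ is dense in $C_0$, there are uniformly bounded $f_i\in\mathcal H$ with $f_i\to f$ $\bar\rho$-almost everywhere. Both errors converge almost surely, and $e_0(f_i)$ stays bounded. Fatou's lemma and bounded convergence give (a) for $f$. The portmanteau theorem, for the open set $(-t,t)$ and the closed set $[-t,t]$, gives (3) for $f$.

*Noise.* Attach an independent uniform variable $U_D$ to each half-open dyadic cube $D$ of side $2^{-i}$. For $x\in D$, let $f_i(x)$ be $F(x,U_D)$ truncated to $[-i,i]$. Then $\mathbb E\,\rho f_i\to\bar F$, and
$$\operatorname{Var}(\rho f_i)\le\sup_x\int F(x,u)^2du\cdot\sum_D\rho(D)^2\longrightarrow0$$
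because $\rho$ has no atoms. With probability tending to one, the nodes lie in different cubes. Hence $e_Q(f_i)\to e_Q(F)$ and $e_0(f_i)\to e_0(F)$ in law, where the laws include the randomness of $f_i$.

Jensen's inequality gives $\mathbb Ee^{t|e_0(f_i)|}\le\sup_x\int e^{2t|F(x,u)|}du$, so $\ell(e_0(f_i))$ is uniformly integrable. Apply (a) to each realization of $f_i$, average, and let $i\to\infty$, using Fatou's lemma on the left. This proves (a).

For (b), assume the left side of (3). Choose a continuous $\chi$ with $0\le\chi\le\mathbf 1_{(-t,t)}$ and $\mathbb E\chi(e_0(F))>\alpha$. The errors of two independent copies of $Q_0$ on the same $f_i$ converge jointly to independent copies of $e_0(F)$, since all $2M$ nodes are distinct. Comparing first and second moments gives
$$\mathbb E[\chi(e_0(f_i))\mid f_i]\to\mathbb E\chi(e_0(F))\quad\text{in probability}.$$
By (3) for bounded functions, $\Pr(|e_Q(f_i)|\le t\mid f_i)\ge\alpha$ with probability tending to one. Averaging and the portmanteau theorem finish the proof. ∎

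### A.2 Positivity on convolution powers

We use the Bernstein–Widder theorem (Widder, 1941, Chapter VI). It states that a continuous $g:\mathbb R\to\mathbb R$ with $\sum_{i,j}a_ia_jg(x_i+x_j)\ge0$ for all finite real families has the form $g(x)=\int e^{tx}\zeta(dt)$ for a measure $\zeta\ge0$.

The passage from even powers to squares in the next proof is a known type of result (Ghasemi et al., 2014). We include the classical extreme-point argument (compare Berg et al., 1984).

**Lemma A.2 (Convolution powers).** *Let $r\ge1$, and let $\psi$ be even and measurable with $|\psi(x)|\le Ce^{L|x|}$. Suppose $\int\psi\,\sigma^{*r}\ge0$ for every real $\sigma\in C_c^\infty(\mathbb R)$ with $\int\sigma=0$. Then, as a distribution, $\psi^{(r)}=\int\cosh(t\,\cdot)\,\zeta(dt)$ for a finite measure $\zeta\ge0$ on $[-L,L]$. If $r$ is odd, then $\zeta=0$.*

*Proof.* Taking $\sigma=-\tau'$ gives $\langle\psi^{(r)},\tau^{*r}\rangle\ge0$ for every $\tau\in C_c^\infty$. Fix an even mollifier $\phi$ and put $g=\psi^{(r)}*\phi^{*r}$. This function is even, continuous and $O(e^{L|x|})$.

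Let $\mathcal A$ be the real Banach algebra, under convolution, of measures $a=\sum_ia_i\delta_{x_i}$ with $\|a\|=\sum_i|a_i|e^{L|x_i|}<\infty$. Write $1=\delta_0$. Let $\mathcal K$ be the cone of bounded linear functionals that are nonnegative on $r$-th powers. The functional $a\mapsto\int g\,da$ belongs to $\mathcal K$: take $\tau=a*\phi$ for finitely supported $a$, and extend by continuity.

If $r$ is odd, the choices $a=\pm\delta_{x/r}$ give $g(x)=0$. Since $\phi$ is arbitrary, $\psi^{(r)}=0$.

Let $r$ be even. When $\|a\|<1$, the binomial series shows that $1\pm a$ are $r$-th powers. Hence every $\Lambda\in\mathcal K$ has norm $\Lambda(1)$, and the functionals $\Lambda((1\pm a)\,\cdot)$ also belong to $\mathcal K$. The set $\{\Lambda\in\mathcal K:\Lambda(1)=1\}$ is therefore convex and weak-\* compact. At an extreme point, the decomposition
$$\Lambda=\tfrac12\Lambda((1+a)\,\cdot)+\tfrac12\Lambda((1-a)\,\cdot)$$
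forces $\Lambda((1+a)\,\cdot)=(1+\Lambda(a))\Lambda$. Extreme points are thus multiplicative, and so are nonnegative on squares. By the Krein–Milman theorem, every member of $\mathcal K$ is nonnegative on squares.

The Bernstein–Widder theorem and evenness now give $g=\int\cosh(t\,\cdot)\,\zeta_\phi(dt)$. The growth of $g$ confines $\zeta_\phi$ to $[-L,L]$. As $\phi$ shrinks to $\delta_0$, $g$ converges to $\psi^{(r)}$ as a distribution. Since $g\ge\zeta_\phi(\mathbb R)$ everywhere, testing against a fixed probability density in $C_c^\infty$ bounds these masses. A weak subsequential limit of $\zeta_\phi$ is the required measure. ∎

### A.3 Theorem 1 and Corollary 1: the classification

**Equal weights.** Let $Q$ be never worse under $\ell$. Let $F$ have the law of $MG$ at every point, with $G$ standard normal. Then $e_Q(F)$ has the law of $M\|w\|_2G$, with $G$ independent of $w$, and $e_0(F)$ has the law of $\sqrt M\,G$. The unit sum gives $M\|w\|_2\ge\sqrt M$, with equality only for equal weights.

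The function $s\mapsto\mathbb E\ell(sG)$ is strictly increasing on $(0,\infty)$. Indeed, it is nondecreasing, and equality at $s<s'$ would give $\ell(x)=\ell(sx/s')$ for all $x$, making $\ell$ constant. Lemma A.1(a) now proves part 1.

**The first dependence among the nodes.** For an equal-weight rule and a bounded Borel $b$ with $\rho b=0$, define
$$\Delta_j(b)=\mathbb E\sum_{|J|=j}\ \prod_{i\in J}b(z_i),\qquad1\le j\le M .$$
Suppose all $\Delta_j$ vanish identically. Then $\mathbb E\prod_i(1+b(z_i))=1$ for every such $b$. Taking $1+b=e^{-f}/\rho(e^{-f})$ for bounded $f\ge0$ shows that $MQ$ and $MQ_0$ have the same Laplace functional, so $Q$ is Monte Carlo. For any other equal-weight rule, let $r$ be the smallest index with $\Delta_r\not\equiv0$.

If $\Delta_1\equiv\Delta_2\equiv0$, then for bounded $f$ and $b=f-\rho f$,
$$M^2\,\mathbb Ee_Q(f)^2=M\rho(b^2)+\Delta_1\big(b^2-\rho(b^2)\big)+2\Delta_2(b)=M\operatorname{Var}_\rho f .$$
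By (2), the mean squared discrepancy then equals the floor. An equal-weight rule below the floor therefore has $r\le2$.

**A perturbation that Monte Carlo cannot detect.** Fix $b$ with $\Delta_r(b)\ne0$. Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and let $\sigma\in C_c^\infty$ have integral zero. For small $\varepsilon>0$,
$$\varphi_s+\varepsilon b(x)\sigma$$
is a probability density for every $x$. Let $F/M$ have this density at $x$. Since $\rho b=0$, we have $\bar F=0$, and $e_0(F)$ has density $\varphi_s^{*M}$. Expanding the convolution at the nodes of $Q$ shows that $e_Q(F)$ has density
$$\varphi_s^{*M}+\sum_{j=r}^M\varepsilon^j\Delta_j(b)\;\sigma^{*j}*\varphi_s^{*(M-j)},$$
where $\varphi_s^{*0}=\delta_0$. Apply Lemma A.1(a), subtract the Monte-Carlo term, divide by $\varepsilon^r$, and let $\varepsilon\downarrow0$. This gives
$$\Delta_r(b)\int\big(\ell*\varphi_s^{*(M-r)}\big)\,\sigma^{*r}\le0\qquad\text{for every such }\sigma.\tag{4}$$

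**Necessity in parts 2 and 3.** As $s\downarrow0$, the smoothed loss in (4) converges locally uniformly to $\ell$. Lemma A.2 therefore applies to $\ell$ or to $-\ell$.

If $r$ is odd, then $\ell^{(r)}=0$. So $\ell$ is a nonconstant, even, nonnegative polynomial of some degree $r'<r$, and $\ell\in\mathcal C_{r'}$. In particular, $r\ne1$.

If $r$ is even, then $\ell^{(r)}=\pm\int\cosh(t\,\cdot)\,\zeta(dt)$. The negative sign with $\zeta\ne0$ would give $\ell^{(r)}\le-\zeta(\mathbb R)<0$ everywhere, contradicting $\ell\ge0$. Hence $\ell\in\mathcal C_r$.

This proves necessity in part 2. A rule below the floor must have $r=2$, which proves necessity in part 3.

**Sufficiency in parts 2 and 3.** Let $\ell\in\mathcal C_r$ with $r\le M$ even. We may take $\zeta$ symmetric. Since $\rho$ has no atoms, there is a $b$ with values $\pm1$ and $\rho b=0$. Draw the first $r$ nodes with density $1-\prod_{i\le r}b(z_i)$ relative to $\rho^{\otimes r}$, draw the others independently from $\rho$, and use equal weights. Then $\Delta_r(b)=-1$, so this rule is not Monte Carlo.

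For bounded $f$, let $\sigma$ be the image of the signed measure $b\,d\rho$ under $(f-\rho f)/M$. It has compact support and mass zero, so $\sigma=-\tau'$ for a bounded, compactly supported $\tau$. Let $R=M^{-1}\sum_{j>r}(f(z_j)-\rho f)$. Integration by parts gives
$$\begin{aligned}\mathbb E\ell(e_0(f))-\mathbb E\ell(e_Q(f))&=\mathbb E\int\ell(x+R)\,\sigma^{*r}(dx)\\&=\int\mathbb Ee^{tR}\Big(\int e^{tx}\tau(x)\,dx\Big)^r\zeta(dt)\ \ge0 .\end{aligned}\tag{5}$$
For $r=2$, the mean squared discrepancy of this rule is the floor minus
$$2M^{-2}\Big\|\int b(x)k(\cdot,x)\,\rho(dx)\Big\|_{\mathcal H}^2 .$$
The norm is positive because $\mathcal H$ is dense in $C_0$ and $b\,d\rho\neq0$.

**Part 4.** Let $Q$ be never worse at level $\alpha$, and let $t_\alpha$ be the $\alpha$-quantile of $\sqrt M|G|$. Whenever $e_0(F)\sim\mathcal N(0,M)$, letting $t\downarrow t_\alpha$ in (3) gives
$$\Pr(|e_Q(F)|>t_\alpha)\le\Pr(|e_0(F)|>t_\alpha).$$
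For the noise $MG$, this forces $M\|w\|_2=\sqrt M$ almost surely, so the weights are equal.

If $Q$ is not Monte Carlo, the perturbation with $s=1$ gives (4) with $\mathbf 1\{|x|>t_\alpha\}$ in place of $\ell$. Lemma A.2 then applies to $\psi$ or $-\psi$, where
$$\psi=\mathbf 1\{|\cdot|>t_\alpha\}*\varphi_1^{*(M-r)}.$$
Because $\psi$ is bounded, its $r$-th derivative cannot have one sign and stay away from zero. Hence $\zeta=0$, and $\psi$ agrees almost everywhere with a bounded polynomial, that is, a constant. But $\psi$ is below one near zero and tends to one at infinity, a contradiction. ∎

**Proof of Corollary 1.** The loss $|x|^p$ lies in $\mathcal C_r$ exactly when $p$ is an even integer at most $r$. Theorem 1 gives everything except strict improvement. For even $p=r\le M$, the difference (5) equals $p!\,(\rho(bf)/M)^p$, which is positive for some $f\in\mathcal H$. ∎

### A.4 Proposition 1: unequal weights

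Assume $\eta(Q)<\infty$. Let $F$ be Bernoulli with mean $1/M$ at every point, with values $\xi_j$ at the nodes. Put
$$S=Me_Q(F)=\sum_jMw_j\xi_j-1 .$$
Let $p_0=(1-1/M)^M$ and $p_1=(1-1/M)^{M-1}$ be the probabilities of no success and of exactly one.

Since $\mathbb E[S\mid Q]=0$, the conditional mean of $|S|$ is twice that of its negative part. Keeping only the outcomes with at most one success gives
$$\mathbb E[|S|\mid Q]\ge2p_0+\frac{2p_1}M\sum_j(1-Mw_j)_+=2p_0+p_1\sum_j\Big|w_j-\frac1M\Big| .$$
For Monte Carlo, $\mathbb E|S|=2p_0$. Lemma A.1(a) and $p_1\ge p_0>0$ give the claim. ∎

### A.5 Theorem 2: lower variance

Let $h(x)=\mathbb E|K-x|$ for a Poisson variable $K$ of mean $x$. A telescoping sum gives the classical formula (see Diaconis and Zabell, 1991)
$$h(x)=2\max_{j\ge0}\frac{e^{-x}x^{j+1}}{j!},\tag{6}$$
where $j$ attains the maximum for $x\in[j,j+1]$. Differentiating on each such interval shows that $h(x)$ is nondecreasing and $h(x)/x$ is nonincreasing.

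**Lemma A.3 (Curvature at a half-integer).** *Let $\lambda\in\mathbb N+\frac12$ with $\lambda\ge16$, and put*
$$H(y)=\frac{h(\lambda+y)}{h(\lambda)},\qquad P(y)=1+\frac{y-y^2}{2\lambda}.$$
*There is an absolute constant $C_1\ge1$ such that*
$$H(y)\ge P(y)-C_1\lambda^{-3/2}y^2\qquad\text{for }|y|\le2\sqrt\lambda,\tag{7}$$
$$H(y)\le P(y)+C_1\lambda^{-3/2}y^2+6y^4/\lambda\qquad\text{for }y\ge-\lambda.\tag{8}$$
*Moreover, $P(y)<0$ for $|y|>2\sqrt\lambda$.*

*Proof.* The term $j=\lambda-\frac12$ in (6) gives $H(y)\ge e^{W(y)}$, with equality for $|y|\le\frac12$, where
$$W(y)=(\lambda+\tfrac12)\log(1+y/\lambda)-y.$$
For $|y|\le2\sqrt\lambda\le\lambda/2$, Taylor's formula gives
$$W(y)=\frac{y-y^2}{2\lambda}+O(\lambda^{-3/2}y^2).$$
The inequality $e^W\ge1+W$ proves (7).

For $|y|\le\frac12$ we have $W=O(|y|/\lambda)$ and $e^W=1+W+O(W^2)$, which proves (8) in that range. For $|y|>\frac12$, the two monotonicity properties of $h$ give $H(y)\le1+y_+/\lambda$. Hence
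$$H(y)-P(y)\le\frac{|y|+y^2}{2\lambda}\le\frac{6y^4}\lambda .$$
Finally, $|y|>2\sqrt\lambda$ implies $y-y^2\le-y^2/2<-2\lambda$. ∎

**Proof of part 1.** Assume $\eta=\eta(Q)<\infty$, and put $m=M/n$. Note that $\gamma\le1$. If $C_0$ is large enough, we can choose $\lambda\in\mathbb N+\frac12$ with
$$\frac{\sqrt{\gamma m}}{20}\le\lambda\le\frac{\sqrt{\gamma m}}{10},\qquad C_1\lambda^{-1/2}\le\frac\gamma{16}.$$
Put $\theta=\lambda/m\le1$. Let $F_i$ have at $x$ the law of $\xi-\theta u_i(x)$, where $\xi$ is Poisson with mean $\theta u_i(x)$. Then $\bar F_i=0$. Define
$$N_i=\sum_ju_i(z_j),\qquad V_i=M\,Qu_i,\qquad Y_i=\theta(V_i-m).$$
Since the $u_i$ sum to one,
$$\sum_iY_i=0,\qquad\frac1n\sum_i\mathbb EY_i^2=\theta\lambda v_Q,\qquad\frac1n\sum_i\mathbb E|N_i-V_i|\le2m\eta.\tag{9}$$
The last bound uses $\sum_i|N_i-V_i|\le\sum_j|1-Mw_j|$ and Proposition 1.

*The rule.* Fix $i$, drop it from the notation, and condition on $Q$. Suppose first that $|Y|\le2\sqrt\lambda$. Then $\theta V=\lambda+Y\ge\lambda/2$, so $V>0$ and hence $N>0$.

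The total $K=\sum_j\xi_j$ is Poisson with mean $\theta N$, and $\mathbb E[\xi_j\mid Q,K]=Ku(z_j)/N$. Thus $\mathbb E[Me_Q(F)\mid Q,K]=(V/N)(K-\theta N)$, and Jensen's inequality gives
$$M\,\mathbb E[|e_Q(F)|\mid Q]\ge\frac VN\,h(\theta N)\ge h(\theta V)\Big(1-\frac{|N-V|}V\Big).$$
The second inequality uses the monotonicity of $h(x)/x$ when $N\le V$, and that of $h$ when $N>V$. These two properties also give $h(\theta V)/V\le2h(\lambda)/m$. With (7),
$$\frac M{h(\lambda)}\,\mathbb E[|e_Q(F)|\mid Q]\ge P(Y)-C_1\lambda^{-3/2}Y^2-\frac{2|N-V|}m .$$
This inequality also holds when $|Y|>2\sqrt\lambda$, since its right side is then negative. Averaging with (9) and using $v_Q\le1$, we obtain
$$\frac M{n\,h(\lambda)}\sum_i\mathbb E|e_Q(F_i)|\ge1-\frac{\theta v_Q}2-\frac{\theta\gamma}{16}-4\eta .\tag{10}$$

*Monte Carlo.* For $Q_0$ we have $N_i=V_i$, so $M\,\mathbb E|e_0(F_i)|=h(\lambda)\,\mathbb EH(Y_i)$ exactly. The variable $V_i-m$ is a sum of independent centered terms bounded by one, with total variance at most $m$. Its fourth moment is at most $3m^2+m\le4m^2$. Therefore
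$$\frac{6\,\mathbb EY_i^4}\lambda\le\frac{24\,\theta\lambda^2}m\le\frac{\theta\gamma}4 .$$
By (8) and the first two identities of (9), applied to $Q_0$,
$$\frac M{n\,h(\lambda)}\sum_i\mathbb E|e_0(F_i)|\le1-\frac{\theta v_0}2+\frac{\theta\gamma}{16}+\frac{\theta\gamma}4\le2 .\tag{11}$$

*Comparison.* By Lemma A.1(a), the left side of (10) is at most $1+\eta$ times the left side of (11), so it exceeds the latter by at most $2\eta$. Hence
$$6\eta\ge\frac\theta2(v_0-v_Q)-\frac{3\theta\gamma}8\ge\frac{\theta\gamma}8 .$$
Since $\theta\ge\sqrt{\gamma/m}/20$, this gives $\eta\ge\gamma^{3/2}/(960\sqrt m)$. ∎

**Proof of part 2.** We adapt the conditioning in Le Cam's Poissonization inequality (see van der Vaart and Wellner, 1996, Section 3.5).

Take independent variables $X_{il}\sim\rho_i$ for $l\ge1$, and an independent multinomial vector $(N_i)$ with $M$ trials and probabilities $m_i/M$. The first $N_i$ terms of each sequence form a Monte-Carlo sample, and the first $m_i$ terms form the stratified rule. With $T_{il}=f(X_{il})-\rho_if$ and $S_i=\sum_{l\le m_i}T_{il}$,
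$$Me_Q(f)=\sum_iS_i,\qquad Me_0(f)=\sum_i\sum_{l\le N_i}T_{il}+\sum_i(N_i-m_i)\rho_if .$$
Given $(S_i)$, the mean of $T_{il}$ is $S_i/m_i$ for $l\le m_i$ and zero otherwise. Hence $\mathbb E[Me_0(f)\mid(S_i)]=\sum_ia_iS_i$, where
$$a_i=\frac{\mathbb E\min(N_i,m_i)}{m_i}=1-\frac{\mathbb E|N_i-m_i|}{2m_i}\ge1-\frac1{2\sqrt m}.$$
Jensen's inequality gives $\mathbb E\Psi(e_0(f))\ge\mathbb E\Psi(M^{-1}\sum_ia_iS_i)$.

The $S_i$ are independent and centered. As a function of any one coefficient $a_i$, the right side is therefore convex and smallest at zero, so it is nondecreasing on $[0,\infty)$. Lowering every coefficient to $1-1/(2\sqrt m)$ proves the inequality. The choice $\Psi=|\cdot|$ gives $\eta(Q)\le1/(2\sqrt m-1)\le m^{-1/2}$. ∎

### A.6 Theorem 3: the trade-off

For a stratified rule and a kernel with unit diagonal, independence gives
$$\mathbb E\,\mathrm{MMD}^2(Q,\rho)=M^{-2}\sum_im_i(1-c_{\rho_i}).\tag{12}$$

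**Part 1, lower bound.** Put $a=(1-\kappa)(1-c_\rho)$, and let $Q$ satisfy the discrepancy constraint. By (2), applied to $Q$ and $Q_0$, some sine or cosine $g$ satisfies
$$\operatorname{Var}_\rho g-M\,\mathbb Ee_Q(g)^2\ge a/2 .$$
The functions $u_{1,2}=\frac12\pm\frac14(g-\rho g)$ are nonnegative, sum to one and have mean $\frac12$. For them, $v_0-v_Q\ge a/16$. Theorem 2(1) applies with $n=2$ and $\gamma=a/16$.

**Part 1, upper bound.** Partition a large box into small cubes, add the complement of the box, and discard null sets. By uniform continuity of $k$, this gives a finite decomposition $\rho=\sum_ip_i\rho_i$ with $p_i>0$ and
$$\sum_ip_i(1-c_{\rho_i})<\kappa(1-c_\rho).$$
For $i\ge2$, reduce the mass of component $i$ to $\lfloor Mp_i\rfloor/M$ and add the removed measure to the first component. All masses are now multiples of $1/M$, and the first component changes by $O(1/M)$ in total variation. By (12), the stratified rule satisfies the constraint for large $M$. Every $m_i$ is at least a fixed multiple of $M$, so Theorem 2(2) gives $\eta(Q)\le CM^{-1/2}$.

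**Part 2, lower bound.** The Matérn space is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. Fix a nonnegative $\phi\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on the cube. For an integer $q\ge1$, put $n=q^d$. For each residue class $i\in(\mathbb Z/q\mathbb Z)^d$, define
$$\tilde u_i(x)=\sum_{l\in i}\phi(qx-l),\qquad u_i=\chi\tilde u_i+\frac{1-\chi}n .$$
The $u_i$ are nonnegative, sum to one, and satisfy $\rho u_i=1/n$. Also $v_0\ge\int\phi^2-1/n$. Thus $v_0\ge2\gamma$ for all large $q$, where $\gamma=\frac14\int\phi^2$.

Let $(a_i)$ have Euclidean norm one and sum zero. Then $\sum_ia_iu_i=\chi\sum_ia_i\tilde u_i$. The translates of $\phi$ have bounded overlap, so the squared $H^j$ norm of this function is at most $C_jq^{2j-d}$ for each integer $j\ge0$. Interpolation bounds its squared norm in $\mathcal H$ by $Cq^{2\nu}$. The vector $(e_Q(u_i))_i$ has sum zero, so its Euclidean norm is the supremum of $e_Q(\sum_ia_iu_i)$ over such $(a_i)$. Consequently,
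$$v_Q\le CMq^{2\nu}\,\mathbb E\,\mathrm{MMD}^2(Q,\rho).\tag{13}$$

Let $q$ be the smallest integer with $q^d\ge BM\eta^2$, where $B\ge1$ is a constant. Since $M\eta^2\ge1$, a sufficiently large $B$ ensures that $v_0\ge2\gamma$ and $10^{-3}\gamma^{3/2}\sqrt{n/M}>\eta$. Since $n\le2^dBM\eta^2$, a sufficiently small $\eta_0\le1$ ensures that $M\ge C_0\gamma^{-5}n$.

By Theorem 2(1), every rule with $\eta(Q)\le\eta$ then has $v_Q>v_0-\gamma\ge\gamma$. Inequality (13) gives the lower bound for every $\nu>0$.

**Part 2, upper bound.** Put $m=\lceil\eta^{-2}\rceil$, so that $m\le M$ and $m\le2\eta^{-2}$. Write $M$ as a sum of integers $m_i\in[m,2m)$, and cut $[0,1]$ into intervals of lengths $m_i/M$. The Hilbert curve, or the identity when $d=1$, maps Lebesgue measure on $[0,1]$ to $\rho$ and is Hölder continuous with exponent $1/d$. Let $\rho_i$ be the image of the uniform law on the $i$-th interval. Its support has diameter at most $C(M\eta^2)^{-1/d}$.

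For $\nu<1$, the Matérn kernel satisfies $1-k(x,x')\le C|x-x'|^{2\nu}$. By (12), the stratified rule has
$$\mathbb E\,\mathrm{MMD}^2(Q,\rho)\le CM^{-1}(M\eta^2)^{-2\nu/d}.$$
By Theorem 2(2), its slack is at most $m^{-1/2}\le\eta$. ∎
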